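# Worst-Case Rate of the Multiobjective Proximal Gradient Algorithm for Convex Problems on Hadamard Manifolds without a Curvature Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

For convex problems in Euclidean space, the multiobjective proximal gradient algorithm has rate $O(1/k)$. We show that this rate does not extend to arbitrary Hadamard manifolds, and we bound the true exponent from both sides. Let the smooth parts be geodesically convex and $L$-smooth, let the nonsmooth parts be geodesically convex, fix the proximal parameter $l>L$, and put $\tau=L/l$. If the subproblems are solved globally, the error relative to any comparison point is $O(k^{-(1-\tau/2)})$, with a constant independent of the manifold. Conversely, for every $\alpha$ with $(1-\tau/2)/\sqrt{1-\tau/4}<\alpha<1$, we construct a problem with minimizers, on a three-dimensional Hadamard manifold of unbounded curvature, whose error has exact order $k^{-\alpha}$. If local minimizers of the subproblems are accepted, every $\alpha\in(0,1)$ occurs.

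## 1. Introduction

Many first-order methods have been carried from Euclidean space to Riemannian manifolds. Some of their convergence rates survive on every Hadamard manifold, while the known proofs of others need a lower bound on the curvature or a bound on the iterates. It is often unclear whether these extra assumptions belong to the method or only to its analysis.

Tanabe, Fukuda and Yamashita [2] introduced the proximal gradient method for multiobjective problems with components $F_i=f_i+g_i$. In [3] they proved a linear rate under a Polyak–Łojasiewicz (PL) inequality and the rate $O(1/k)$ for convex problems. The second result does not need bounded level sets. The paper [1] formulates the method on an arbitrary Hadamard manifold, using a subproblem on the tangent space, and obtains the Euclidean linear rate under the PL inequality. This raises the question whether the Euclidean convex rate can be transferred in the same generality.

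The related Riemannian results concern one objective. Huang and Wei [4] prove the rate $O(1/k)$ for the tangent-space method under a compact level set, retraction convexity and a condition on the retraction. For the exponential map, retraction convexity is stronger than geodesic convexity. Martínez-Rubio, Roux and Pokutta [5] study the same step and prove a linear rate under strong convexity. Bergmann, Jasa, John and Pfeffer [6] obtain $O(1/k)$ for a different proximal gradient step, assuming bounded curvature and bounded level sets. For gradient descent there is a curvature-free $O(1/k)$ bound in terms of the largest distance from the iterates to a minimizer [8]. For the proximal point method, which is the case $f=0$, the initial distance suffices [7].

In this paper we answer the question in the negative and show what remains true. Suppose that all $f_i$ and $g_i$ are geodesically convex, that the $f_i$ are $L$-smooth, and that $l>L$ is fixed. Put

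$$\tau=\frac Ll,\qquad \alpha_*=\frac{1-\tau/2}{\sqrt{1-\tau/4}}<1 .$$

- With globally solved subproblems, the rate $O(k^{-(1-\tau/2)})$ holds on every Hadamard manifold. No bound on the curvature or the level sets is needed (Theorem 1).
- For each $\alpha\in(\alpha_*,1)$ there is a problem with minimizers on which the error has order $k^{-\alpha}$ for all $k$ (Theorem 2). Thus the rate $O(1/k)$ fails for every fixed $l>L$, even if its constant may depend on the problem.
- If local minimizers that decrease the subproblem are accepted, as in [4], no polynomial rate holds for the whole class (Theorem 3).

As $l\downarrow L$, the two exponents tend to $1/2$ and $1/\sqrt3\approx0.577$. The examples have dimension three, unbounded curvature and unbounded level sets.

Two ingredients come from earlier work. The upper bound treats a step as a proximal point step with an error in the objective value, a type of error studied in [9]. Building nonpositively curved metrics from convex functions goes back to Bishop and O'Neill [10].

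Section 2 collects notation and standard facts. Section 3 contains the algorithm, the upper bound, the example and the lower bounds. Section 4 concludes.

## 2. Preliminaries

Let $M$ be a Hadamard manifold with distance $d$. Convexity of sets and functions always means geodesic convexity, and $t_+=\max\{t,0\}$. The following facts are standard [10–12].

The distance is convex on $M\times M$, and $\exp_x^{-1}:M\to T_xM$ is 1-Lipschitz. Every geodesic $\gamma:[0,1]\to M$ satisfies

$$d^2(x,\gamma(t))\le(1-t)d^2(x,\gamma(0))+t\,d^2(x,\gamma(1))-t(1-t)d^2(\gamma(0),\gamma(1)).\tag{1}$$

If $C$ is nonempty, closed and convex, the nearest-point map $\pi_C$ is 1-Lipschitz and $d(\cdot,C)$ is convex. If $C$ is also a domain with smooth boundary, then $d(\cdot,C)$ is smooth outside $C$.

**Lemma 1.** Let $C$ be nonempty, closed and convex, let $g_0:C\to\mathbb R$ be convex and $\Lambda_0$-Lipschitz, and let $\Lambda\ge\Lambda_0$. Then

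$$g(x)=\inf_{c\in C}\{g_0(c)+\Lambda d(x,c)\}$$

is a convex $\Lambda$-Lipschitz extension of $g_0$ to $M$, and $g(x)\ge g_0(\pi_Cx)+(\Lambda-\Lambda_0)d(x,C)$.

**Proof.** For $c\in C$ we have $d(\pi_Cx,c)\le d(x,c)$, so $g_0(c)\ge g_0(\pi_Cx)-\Lambda_0d(x,c)$. This gives the inequality and shows that $g=g_0$ on $C$. The function $g$ is an infimum of $\Lambda$-Lipschitz functions. It is convex because it is a partial infimum of a convex function on $M\times C$. ∎

Let $I=\{1,\dots,m\}$ and consider the problem

$$\min_{x\in M}F(x)=(F_i(x))_{i\in I},\qquad F_i=f_i+g_i.\tag{2}$$

Inequalities between vectors are componentwise.

**Definition 1.** Problem (2) is a *convex problem with constant $L>0$* if each $g_i:M\to\mathbb R$ is convex, each $f_i$ is $C^1$, and

$$0\le f_i(x')-f_i(x)-\langle\operatorname{grad}f_i(x),\exp_x^{-1}x'\rangle\le\frac L2d^2(x,x')\qquad(x,x'\in M).\tag{3}$$

If $0\le\operatorname{Hess}f_i\le L$, then (3) holds and $\operatorname{grad}f_i$ is $L$-Lipschitz.

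**Definition 2** [1, 3]. The merit function of (2) is

$$u_0(x)=\sup_{z\in M}\min_{i\in I}\{F_i(x)-F_i(z)\}.$$

It vanishes exactly at the weak Pareto optimal points. For $m=1$ it equals $F-\inf F$.

## 3. The multiobjective proximal gradient algorithm on convex problems

### 3.1. The algorithm and an upper bound

For $x\in M$ and $v\in T_xM$ put

$$\psi_x(v)=\max_{i\in I}\{\langle\operatorname{grad}f_i(x),v\rangle+g_i(\exp_xv)-g_i(x)\},\qquad \phi_{l,x}(v)=\psi_x(v)+\frac l2\|v\|^2 .$$

**Algorithm 1** [1].

Step 1. Choose $l>L$ and $x_0\in M$, and set $k=0$.

Step 2. Compute a global minimizer $v_k$ of $\phi_{l,x_k}$.

Step 3. If $v_k=0$, stop.

Step 4. Set $x_{k+1}=\exp_{x_k}v_k$, increase $k$ by one, and return to Step 2.

**Remark 1.** Geodesic convexity of the $g_i$ makes $\psi_x$ convex on lines through the origin, and $\psi_x(0)=0$. Hence the continuous function $\phi_{l,x}$ is coercive and has a minimizer. Unlike [1], we use neither convexity of $\psi_x$ on all of $T_xM$ nor uniqueness of the minimizer. If the algorithm stops, we continue it as a constant sequence.

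**Lemma 2.** Let (2) be a convex problem with constant $L$, let $\{x_k\}$ be generated by Algorithm 1, and fix $z\in M$. Put

$$\Delta_k=\min_{i\in I}\{F_i(x_k)-F_i(z)\},\qquad d_k=d(x_k,z).$$

Then $F(x_{k+1})\le F(x_k)$, and for every $t\in(0,1]$,

$$\Delta_k-\Delta_{k+1}\ge\Big(l-\frac L2\Big)\|v_k\|^2,\tag{4}$$

$$\Delta_{k+1}+\frac l2(1-t)d_{k+1}^2\le\frac l2d_k^2+\frac12\Big(\frac Lt-l\Big)\|v_k\|^2.\tag{5}$$

**Proof.** Write $r=\|v_k\|$ and $\psi=\psi_{x_k}(v_k)$. For $0<s<1$, minimality and convexity on lines give $\psi+\frac l2r^2\le s\psi+\frac l2s^2r^2$. Dividing by $1-s$ and letting $s\uparrow1$ yields $\psi\le-lr^2$. Hence

$$D:=-\psi-\frac L2r^2\ge\Big(l-\frac L2\Big)r^2 .$$

The right inequality in (3) gives $F_i(x_{k+1})\le F_i(x_k)-D$ for all $i$. This proves the monotonicity and (4).

Let $w$ be the point at fraction $t$ of the geodesic from $x_{k+1}$ to $z$. Convexity gives $F_i(w)\le F_i(x_k)-D-t\Delta_{k+1}$. Comparing $v_k$ with $\exp_{x_k}^{-1}w$ and using the left inequality in (3), we get

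$$\psi+\frac l2r^2\le-D-t\Delta_{k+1}+\frac l2d^2(x_k,w).$$

By (1), $d^2(x_k,w)\le(1-t)r^2+td_k^2-t(1-t)d_{k+1}^2$. Substitute this bound and $\psi+D=-\frac L2r^2$, and divide by $t$ to obtain (5). ∎

**Theorem 1.** Let (2) be a convex problem with constant $L$ on any Hadamard manifold, let $l>L$, and put $\tau=L/l$. For every sequence generated by Algorithm 1, every $z\in M$ and every $k\ge1$,

$$\min_{i\in I}\{F_i(x_k)-F_i(z)\}\le\frac{l\,d^2(x_0,z)}{2(1-\tau)}\;k^{-(1-\tau/2)}.\tag{6}$$

**Proof.** We may assume $\Delta_k>0$. Then $\Delta_j>0$ for $j\le k$. Put $\sigma=\tau/2$ and

$$W_j=\frac{j\Delta_j}{1-\sigma}+\frac l2d_j^2 .$$

Inequality (5) at step $0$ with $t=\tau$ gives $(1-\tau)W_1\le\frac l2d_0^2$.

For $1\le j<k$, take $t=\sigma/j$ in (5). Since $L/(2t)=lj$, inequality (4) gives

$$\Delta_{j+1}+\frac l2\Big(1-\frac\sigma j\Big)d_{j+1}^2\le\frac l2d_j^2+\frac{j}{1-\sigma}(\Delta_j-\Delta_{j+1}).$$

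Because $j+1-\sigma\ge(1-\sigma/j)(j+1)$, this implies $(1-\sigma/j)W_{j+1}\le W_j$.

For $j\ge2$, Bernoulli's inequality gives $1-\sigma/j\ge(1-1/j)^\sigma$. Hence $\prod_{j=1}^{k-1}(1-\sigma/j)\ge(1-\sigma)k^{-\sigma}$, and

$$k\Delta_k\le(1-\sigma)W_k\le k^\sigma W_1 .$$

This is (6). ∎

**Remark 2.** Suppose that for each $z$ with $F(z)\le F(x_0)$ there is a point $z'$ with $F(z')\le F(z)$ and $d(x_0,z')\le R$. This is the kind of assumption used in [3], and for $m=1$ it holds whenever a minimizer exists. Since the values decrease, (6) then bounds $u_0(x_k)$ with $R$ in place of $d(x_0,z)$. If the number of steps $k\ge8$ is known in advance, the choice $l=L\ln k$ gives $u_0(x_k)\le\sqrt e\,LR^2(\ln k)/k$.

### 3.2. Construction of the example

The example has one objective. The function $f$ will be affine in an inner region, and will have second derivative close to $L$ along a thin layer that follows an outward spiral. The subproblem ignores this second derivative, so it overestimates the gain from steps inside the layer. We will show that it prefers these steps to those heading inward.

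Fix $l>L>0$ and $\alpha\in(0,1)$, and put

$$\mu=\sqrt{\frac{1-\alpha}{1+\alpha}},\qquad\lambda=\frac1\mu,\qquad G=2l-L .$$

Then $\alpha=(\lambda-\mu)/(\lambda+\mu)$.

Choose a smooth convex function $\chi$ with $\chi(t)=0$ for $t\le-1$ and $\chi(t)=t$ for $t\ge1$. Its perspective $S(t,c)=c\chi(t/c)$, $c>0$, is jointly convex. Both partial derivatives of $S$ lie in $[0,1]$, because $0\le\chi'\le1$ and $0\le\chi(t)-t\chi'(t)\le\chi(0)\le1$. Moreover, $S(t,c)=0$ for $t\le-c$ and $S(t,c)=t$ for $t\ge c$.

**The base surface.** Let $B$ be $\mathbb R^2$ with coordinates $p=(\rho,\theta)$ and metric

$$ds_B^2=d\rho^2+j(\rho)^2d\theta^2,\qquad j(\rho)=1+\chi(\rho-1).$$

It is complete and has curvature $K_B=-j''/j\le0$. For $\rho\ge2$ we have $j=\rho$, so this part is locally Euclidean with polar coordinates $(\rho,\theta)$. The angle $\theta$ ranges over all of $\mathbb R$.

From now on, $\nabla$, $\nabla^2$ and $|\cdot|$ refer to $B$, and $\hat\theta=j^{-1}\partial_\theta$. For $c>0$ put $w_c=j(\rho)e^{-c\theta}$. In the frame $(\partial_\rho,\hat\theta)$,

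$$\nabla^2w_c=e^{-c\theta}\operatorname{diag}\Big(j'',\frac{c^2+j'^2}{j}\Big).$$

Thus $w_c$ is convex, and its gradient and Hessian are bounded by a constant times $e^{-c\theta}$.

The set $P=\{w_\mu\le1\}$ is a convex domain with smooth boundary. For $\rho\ge2$ its boundary is the logarithmic spiral $\rho=e^{\mu\theta}$. Define the following functions on $B$:

$$n=\chi\big(d_B(\cdot,P)-2\big)-2,\qquad\varepsilon=e^{-\lambda\theta},\qquad h=w_\mu\varepsilon^{3/2},\qquad\delta=w_\mu\varepsilon^3 .$$

The functions $n$, $h=w_{\mu+3\lambda/2}$ and $\delta=w_{\mu+3\lambda}$ are smooth and convex. They are nonincreasing in $\theta$. For $n$, this holds because forward shifts of $\theta$ are isometries that map $P$ into itself. We always have $n\ge d_B(\cdot,P)-4$. Where $n\ge-1$, equality holds and $|\nabla n|=1$.

**The manifold.** For $(p,y)\in B\times\mathbb R$ put

$$V=S(n+2h,h)+S(n+y,\delta),\qquad\beta=\partial_yV\in[0,1].$$

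The function $V$ is smooth, nonnegative, convex for the product metric, and nonincreasing in $\theta$. We have $\beta=0$ where $n+y\le-\delta$, and $\beta=1$ where $n+y\ge\delta$. Let

$$M=(B\times\mathbb R,\ e^{2V}ds_B^2+dy^2),\qquad f(p,y)=Ly .$$

**Lemma 3.** $M$ is a Hadamard manifold whose curvature is unbounded below. Moreover, $\|\operatorname{grad}f\|=L$ and $0\le\operatorname{Hess}f\le L$.

**Proof.** The metric dominates the product metric, so it is complete. The surfaces $y=\text{const}$ have shape operator $\beta\,\mathrm{Id}$ and intrinsic curvature $e^{-2V}(K_B-\Delta_BV)$.

Every tangent plane has an orthonormal basis $E_1$, $X=aE_2+b\partial_y$, where $E_1,E_2$ are orthonormal and tangent to such a surface. Let $H$ be the Hessian of $V$ for the product metric. By the Gauss, Codazzi and Riccati equations, the curvature of this plane is

$$a^2\big[e^{-2V}(K_B-\Delta_BV)-\beta^2\big]-2ab\,E_2\beta-b^2(\partial_y\beta+\beta^2).$$

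This equals

$$a^2e^{-2V}K_B-\beta^2-a^2H(E_1,E_1)-H(X,X)\le0 .$$

Taking $a=0$ shows that the curvature is unbounded, since $\partial_y\beta=\delta^{-1}\chi''((n+y)/\delta)$ and $\inf\delta=0$.

The Euler–Lagrange equations for a unit-speed geodesic are

$$\ddot y=\beta(1-\dot y^2),\qquad\frac D{dt}\big(e^{2V}\dot p\big)=e^{2V}|\dot p|^2\nabla V.\tag{7}$$

The first gives the bounds on $\operatorname{Hess}f$, and $\operatorname{grad}f=L\partial_y$. ∎

By (7), every smooth function $w$ on $B$ satisfies, along geodesics of $M$,

$$e^{-2V}\frac d{dt}\big(e^{2V}\dot w\big)=\ddot w+2\dot V\dot w=\nabla^2w(\dot p,\dot p)+|\dot p|^2\langle\nabla w,\nabla V\rangle.\tag{8}$$

**The feasible region.** For a large number $T$ put

$$C=\{(p,y):\theta\ge T,\ n\le h,\ y\le0\},\qquad U=\{p:\theta\ge T-1,\ |n|\le1\}.$$

The constants in $O(\cdot)$ and $\asymp$ depend only on $L,l,\alpha,\chi$. The symbol $o(1)$ denotes a quantity that tends to $0$ as $T\to\infty$, *uniformly over all points and geodesics under consideration*. In particular $\varepsilon=o(1)$, and the gradients and Hessians of $h$ and $\delta$ are $o(1)$ on $\{\theta\ge T-1\}$. Lemmas 4–7 are asserted for all sufficiently large $T$.

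Introduce the unit vector fields

$$\xi=\frac{\mu\partial_\rho+\hat\theta}{\sqrt{1+\mu^2}},\qquad q=\frac{\partial_\rho-\lambda\hat\theta}{\sqrt{1+\lambda^2}},\qquad\text{so that}\quad\langle q,\xi\rangle=-\alpha .$$

A point of $U$ lies outside $P$ and within distance $5$ of it, so $\rho>e^{\mu\theta}$ is large. There $n+4$ is the Euclidean distance to the spiral, which has unit tangent $\xi$ and curvature $O(1/\rho)$. Hence on $U$,

$$\rho\asymp e^{\mu\theta},\quad h\asymp\varepsilon^{3/2},\quad\delta\asymp\varepsilon^3,\quad\nabla^2n=o(1),\quad\langle\nabla n,\xi\rangle=o(1).\tag{9}$$

The definition of $V$ also gives

$$\nabla V=(1+\beta)\nabla n+o(1)\qquad\text{where }\theta\ge T\text{ and }n\ge-h.\tag{10}$$

**Lemma 4.** The set $C$ is closed and convex in $M$. On $C$ we have $h=O(\varepsilon^{3/2})$, $\delta=O(\varepsilon^3)$ and $V=O(\varepsilon^{3/2})$.

**Proof.** Closedness is clear. Take a geodesic segment with endpoints in $C$. It stays in $\{y\le0\}$ because $y$ is convex.

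The Euler–Lagrange equation for $\theta$ is

$$\frac d{dt}(e^{2V}j^2\dot\theta)=e^{2V}|\dot p|^2\partial_\theta V\le0 .$$

So $\theta$ attains its minimum at an endpoint, and $\theta\ge T$ throughout.

Let $w=n-h$. Where $w>0$, (10) shows that the right side of (8) is at least $(1-o(1))|\dot p|^2\ge0$. Thus $e^{2V}\dot w$ is nondecreasing on any interval where $w>0$. Such an interval cannot have $w=0$ at both ends, so $w\le0$ throughout.

Finally, $w_\mu$ is $\sqrt2$-Lipschitz on the convex subset $\{\theta\ge0\}$ of $B$, which contains $P$. On $C$ this gives $w_\mu\le1+\sqrt2(4+w_\mu\varepsilon^{3/2})$, so $w_\mu=O(1)$. The estimates follow, since $V\le S(3h,h)+S(h,\delta)=4h$ on $C$. ∎

**The layer.** On $C$ put

$$N=\frac{e^{6n}-1}6+\frac{e^{6y}-1}6+\delta,\qquad Z=\{x\in C:N\ge-h/2\}.$$

Since $N\ge n+y+\delta$, we have

$$\beta=0\qquad\text{where }N\le0.\tag{11}$$

On $Z$, the inequalities $y\le0$ and $n\le h$, together with $h=o(1)$ and $\delta=o(h)$, force $n\ge-h$ and $y\ge-2h$. Thus $Z$ lies over $U$, and

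$$|n|+|y|=O(\varepsilon^{3/2}),\qquad N=n+y+O(\varepsilon^3)\qquad\text{on }Z.\tag{12}$$

**Lemma 5.** Along unit-speed geodesics, at points of $Z$,

$$\ddot N=1+2\beta+\big[(4-2\beta)\dot n^2-2\beta\dot n\dot y+(5-2\beta)\dot y^2\big]+o(1),\tag{13}$$

and the bracket is nonnegative. Consequently there is $\eta=\eta(T)\in(0,1)$ with $\eta=o(1)$ such that, for

$$\Phi=\frac L{3-\eta}N_+,$$

both $\Phi$ and $\Phi-f$ are convex and Lipschitz on $C$.

**Proof.** On $Z$ we have $|\dot p|^2=1-\dot y^2+o(1)$ and, by (10), $\dot V=(1+\beta)\dot n+\beta\dot y+o(1)$. Equations (8) and (9) give $\ddot\delta=o(1)$ and

$$\ddot n=(1+\beta)(1-\dot y^2)-2(1+\beta)\dot n^2-2\beta\dot n\dot y+o(1).$$

By (12), $\ddot N=\ddot n+\ddot y+6\dot n^2+6\dot y^2+o(1)$. Together with (7), this is (13). The bracket is nonnegative because $0\le\beta\le1$.

Let $\eta$ bound the error in (13). Then $\ddot N\ge1+2\beta-\eta\ge(3-\eta)\beta$ on $Z$. Along a geodesic in $C$ we have $(N_+)''\ge\ddot N\,\mathbf 1_{\{N>0\}}$ in the sense of distributions. With (11) and (7), this gives

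$$\Phi''\ge L\beta\ge\ddot f\ge0 .$$

The Lipschitz property holds because $C$ is convex and the gradient of $N$ is bounded on $C$. ∎

**The slowly varying term.** For $\omega\ge0$ define $A_\omega:B\to\mathbb R$ by

$$A_\omega=\begin{cases}(\rho\cos(\theta-\omega)-2)_+,&|\theta-\omega|<\pi/2,\\0,&\text{otherwise.}\end{cases}$$

This function is continuous. Where it is positive, the metric is flat and the function is affine with unit gradient. Hence it is convex and 1-Lipschitz.

The set $K=\{V=0\}$ is convex for the product metric, and $dV=0$ on $K$. By (7), product geodesics in $K$ are geodesics of $M$. So $K$ is convex in $M$, and $A_\omega$ is convex on $K$. Let $\hat A_\omega\ge0$ be the extension of $A_\omega|_K$ given by Lemma 1 with $\Lambda=\Lambda_0=1$. Put

$$c_0=\frac G\alpha e^{-\lambda\arctan\lambda},\qquad\Gamma=c_0\sup_{\omega\ge0}e^{-\lambda\omega}\hat A_\omega .$$

All $\hat A_\omega$ vanish at the point $z=((0,T),0)\in K\cap C$. Hence $\Gamma$ is finite, convex and $c_0$-Lipschitz on $M$.

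**Lemma 6.** Every zero of $\Gamma$ in $C$ has $\rho\le3$. If $x=(p,y)\in Z$ and $\varepsilon=\varepsilon(p)$, then $\Gamma(x)\asymp\rho\varepsilon$. If also $x'=(p',y')\in C$ and $d(x,x')=O(\varepsilon)$, then in a Euclidean chart at $p$,

$$\Gamma(x')-\Gamma(x)=\frac G\alpha\,\varepsilon\,\langle q(p),p'-p\rangle+o(\varepsilon^2).\tag{14}$$

**Proof.** A point with $\theta\ge0$, $y\le0$ and $n\le-3h$ belongs to $K$. From any point of $C$ with $n>-3h$, moving a distance $5h$ in the direction $-\nabla n$ reaches such a point, and $V=o(1)$ on the way. So $d(\cdot,K)=O(\varepsilon^{3/2})$ on $C$. Both $A_\omega$ and $\hat A_\omega$ are 1-Lipschitz on $M$, and they agree on $K$. Therefore

$$|\hat A_\omega-A_\omega|=O(\varepsilon^{3/2})\qquad\text{on }C.\tag{15}$$

Taking $\omega=\theta$ proves the first assertion.

Let $\Gamma_0=c_0\sup_{\omega\ge0}e^{-\lambda\omega}A_\omega$. On $U$,

$$\Gamma_0=c_0\varepsilon\max_{|\varphi|\le\pi/2}e^{\lambda\varphi}(\rho\cos\varphi-2)\asymp\rho\varepsilon .$$

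Since $\rho$ is large, every maximizer is $\varphi=\arctan\lambda+o(1)$. Thus every active affine function has gradient

$$c_0\varepsilon e^{\lambda\varphi}(\cos\varphi\,\partial_\rho-\sin\varphi\,\hat\theta)=\frac G\alpha\,\varepsilon\,(q+o(1)).$$

This proves (14) for $\Gamma_0$.

It remains to compare $\Gamma$ with $\Gamma_0$ at points of $C$ over $U$. By (15), the terms with $\omega\le\theta-\pi/2$ are $O(\varepsilon^{3/2})=o(\rho\varepsilon)$, so they affect neither supremum. The other terms differ by $O(\varepsilon^{5/2})$. Hence $\Gamma=\Gamma_0+O(\varepsilon^{5/2})$ there. ∎

**The problem.** By Lemma 5, $g_0=\Gamma+\Phi-f$ is convex on $C$ and has some Lipschitz constant $\Lambda_0$. Let $g$ be its extension from Lemma 1 with $\Lambda=\Lambda_0+2L$, and let $F=f+g$. This is a convex problem with constant $L$, and

$$F=\Gamma+\Phi\quad\text{on }C,\qquad g(x)\ge g(\pi_Cx)+2L\,d(x,C)\quad\text{on }M.\tag{16}$$

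Since $f$ is $L$-Lipschitz, $F(x)>F(\pi_Cx)\ge0$ outside $C$. Also $F(z)=0$. So $\min F=0$, and by Lemma 6 the solution set $X^*$ is contained in $\{\rho\le3\}$.

### 3.3. Lower bounds on the rate of convergence

We first fix a tolerance $\kappa$. The inequality

$$\frac{G^2}{2l\alpha^2}+\frac L2a^2<\frac{(G+La)^2}{2l}\tag{17}$$

holds at $a=1$ exactly when $\alpha>(2-\tau)/\sqrt{4-\tau}=\alpha_*$. In that case choose $\kappa\in(0,\frac12]$ so that (17) holds whenever $|a-1|\le\kappa$. Otherwise put $\kappa=\frac12$. The choice does not depend on $T$.

Call $x=(p,y)\in C$ *admissible* if

$$\Phi(x)=\frac L2a^2\varepsilon(p)^2\qquad\text{with }|a-1|\le\kappa .$$

Admissible points lie in $Z$. They exist by continuity: fix $y=0$ and $\theta=T$, and increase $\rho$ from $0$ until $n=h$. Along this path $N$ passes from a negative value to a value at least $h\asymp\varepsilon^{3/2}$.

**Lemma 7.** Let $x=(p,y)$ be admissible and let $\varepsilon=\varepsilon(p)$. Then $\phi_{l,x}$ has a local minimizer $v$ with $\phi_{l,x}(v)<0$ such that $\exp_xv=(p',y')$ is admissible and

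$$p'-p=t\varepsilon\,\xi(p)+o(\varepsilon),\qquad1\le t\le3.\tag{18}$$

If $\alpha>\alpha_*$, every global minimizer of $\phi_{l,x}$ has these properties.

**Proof.** Put $Q(x')=\varepsilon^{-2}\phi_{l,x}(\exp_x^{-1}x')$. Throughout the proof, $q$ and $\xi$ are evaluated at $p$.

*Step 1: localization.* The function $\langle\operatorname{grad}f(x),\exp_x^{-1}(\cdot)\rangle$ is $L$-Lipschitz, and $\pi_C$ does not increase the distance to $x$. So (16) gives $Q(\pi_Cx')<Q(x')$ for $x'\notin C$. Hence global minimizers of $Q$ lie in $C$, and local minimizers relative to $C$ are local minimizers on $M$.

For $x'=(p',y')\in C$ define $t,b\ge0$ by

$$d(x,x')=t\varepsilon,\qquad\Phi(x')=\frac L2b^2\varepsilon^2 .$$

Fix $t_0\ge3$, independent of $T$, with $\frac{l-L}2t_0^2-\frac G\alpha t_0-2L>0$. The set $\Omega=\{x'\in C:t\le t_0\}$ is compact and convex, and lies over a Euclidean disc in $U$.

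On $\Omega$ we have $\varepsilon(p')=(1+o(1))\varepsilon$, $V=o(1)$ and $\nabla V=O(1)$. By (7) and (8), the accelerations $\ddot p,\ddot y,\ddot n,\ddot N$ are $O(1)$ along unit-speed geodesics in $\Omega$. In particular,

$$|p'-p|^2+|y'-y|^2=(t^2+o(1))\varepsilon^2.\tag{19}$$

Parametrize the geodesic from $x$ to $x'\in\Omega$ by $s\in[0,t]$, where $\varepsilon s$ is arclength. Dots still denote derivatives in arclength. Taylor's formula for $f$, together with (7), (14) and (16), gives

$$Q(x')=\frac G{\alpha\varepsilon}\langle q,p'-p\rangle+\frac L2(b^2-a^2)-L\int_0^t(t-s)\beta(1-\dot y^2)\,ds+\frac l2t^2+o(1).\tag{20}$$

By the choice of $t_0$, we have $Q>0$ when $t=t_0$. Since $Q$ is convex along rays from $x$ and $Q(x)=0$, it is positive on $C\setminus\Omega$.

Put

$$\Omega_0=\{x'\in\Omega:n(p')+y'\ge-\varepsilon^{5/4}\}.$$

On $\Omega_0$, both $n(p')$ and $y'$ are $O(\varepsilon^{5/4})$, because $n\le h$ and $y\le0$ on $C$. By (9), (12) and (19),

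$$p'-p=\pm t\varepsilon\xi+o(\varepsilon)\qquad(x'\in\Omega_0).\tag{21}$$

The first term of (20) is then $\mp Gt+o(1)$.

Let $\nu(s)=\varepsilon^{-2}N$ along the geodesic, so that $\nu''=\ddot N$. Then $\nu(0)=\frac{3-\eta}2a^2$ and $\nu_+(t)=\frac{3-\eta}2b^2$. Points with $\nu\ge-1$ lie in $Z$, so (11)–(13) give

$$\begin{aligned}
&\beta=0&&\text{where }\nu\le0,\\
&\nu''\ge2/3&&\text{where }\nu\ge-1,\\
&\beta=1\ \text{ and }\ \nu''\ge3-o(1)&&\text{where }\nu\ge\varepsilon^{1/2}.
\end{aligned}\tag{22}$$

*Step 2: a test point.* Put

$$t^*=\frac{G+La}l=2+\tau(a-1),\qquad Q^*=-\frac{(G+La)^2}{2l}.$$

Move from $p$ by $t^*\varepsilon\xi$, and then by $o(\varepsilon)$ along $\pm\nabla n$, to reach a point $p'$ with $n(p')=\frac32(t^*-a)^2\varepsilon^2$. Since $\theta$ has increased, $x'=(p',0)$ lies in $\Omega_0$. It has $t=t^*+o(1)$ and $b=t^*-a+o(1)$.

Along the geodesic to $x'$, the total increments of $n$ and $y$ are $o(\varepsilon)$ and their accelerations are bounded. Hence $\dot n,\dot y=o(1)$. The function $\nu$ has bounded endpoint values and bounded second derivative, so it is bounded and the geodesic lies in $Z$. By (13), $\nu''\le3+o(1)$.

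The endpoint values of $\nu$ agree with those of $\frac32(s-a)^2$ up to $o(1)$. It follows that

$$\nu(s)\ge\tfrac32(s-a)^2-o(1).$$

By (22), $\beta=1$ outside a set of length $o(1)$. Thus (20) gives

$$Q(x')=-Gt^*+\frac L2\big((t^*-a)^2-a^2-t^{*2}\big)+\frac l2t^{*2}+o(1)=Q^*+o(1).\tag{23}$$

*Step 3: minimizers over $\Omega_0$.* Let $x'\in\Omega_0$. By Lemma 5, $\nu_+$ is convex. Let $[t_1,t_2]$ be its set of minimizers on $[0,t]$, and put $\zeta=|\nu'(t_1)|$. If $t_1<t_2$, then (22) shows that $\nu\le0$ and $\beta=0$ on $[t_1,t_2]$.

To the left of $t_1$ and to the right of $t_2$, the function $\nu$ is positive and increases away from $[t_1,t_2]$. By (22), it exceeds $\varepsilon^{1/2}$ at distance at least $2\varepsilon^{1/4}$ from that interval, and there $\nu''\ge3-o(1)$. Integrating twice on each side gives

$$a^2\ge t_1^2+\tfrac23\zeta t_1-o(1),\qquad b^2\ge(t-t_2)^2-o(1).\tag{24}$$

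The integral in (20) is at most $tt_1-\frac12t_1^2+\frac12(t-t_2)^2$. Completing the square, we obtain

$$Q(x')\ge\frac L2\big(b^2-(t-t_2)^2\big)+\frac l2\Big(t-\frac{G+Lt_1}l\Big)^2+J(t_1)-o(1),\tag{25}$$

where

$$J(s)=\frac L2(s^2-a^2)-\frac{(G+Ls)^2}{2l}.$$

If the sign in (21) is negative, $2Gt$ may be added to the right side of (25). We have $J(a)=Q^*$, and $J'(s)=\tau((l-L)s-G)\le-\tau L$ on $[0,2]$. By (24), $t_1\le a+o(1)<2$.

Now let $x'$ minimize $Q$ over the compact set $\Omega_0$. By (23), $Q(x')\le Q^*+o(1)$. The first two terms of (25), and the difference $J(t_1)-Q^*$, are each at least $-o(1)$. So all three are $o(1)$, which means

$$t_1=a+o(1),\qquad t=t^*+o(1),\qquad b=t-t_2+o(1).$$

The sign in (21) must then be positive, which gives (18).

From (24) we also get $\zeta=o(1)$. Suppose $t_1<t_2$. Then $\nu(t_1)=0$ and $\nu'(t_1)=-\zeta$, and (22) gives $\nu(t_1+s)\ge-\zeta s+s^2/3$ as long as $\nu\ge-1$. This bound prevents $\nu$ from reaching $-1$, and it shows that $t_2-t_1\le3\zeta$. In all cases, therefore, $t_2=a+o(1)$ and

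$$b=t^*-a+o(1)=1-(1-\tau)(a-1)+o(1).$$

Since $\varepsilon(p')=(1+o(1))\varepsilon$ and $(1-\tau)\kappa<\kappa$, the point $x'$ is admissible for large $T$.

By (12), $n(p')+y'=O(\varepsilon^2)$, and $t<t_0$. So $x'$ is interior to $\Omega_0$ relative to $C$. By Step 1 it is a local minimizer of $Q$ on $M$, and $Q(x')<0$. This proves the first assertion.

*Step 4: the remaining points.* Let $x'\in\Omega\setminus\Omega_0$. Along the geodesic from $x$, the function $n+y$ starts at $O(\varepsilon^2)$, ends below $-\varepsilon^{5/4}$, and differs from its affine interpolant by $O(\varepsilon^2)$. Hence $n+y\le-\delta$, and so $\beta=0$, outside an initial fraction $O(\varepsilon^{3/4})$ of the geodesic. The integral in (20) is therefore $o(1)$, and

$$Q(x')\ge-\frac G\alpha t-\frac L2a^2+\frac l2t^2-o(1)\ge-\frac{G^2}{2l\alpha^2}-\frac L2a^2-o(1).$$

If $\alpha>\alpha_*$, then by (17) this exceeds $Q^*$ by a positive margin that is uniform in $a$. By (23), every global minimizer lies in $\Omega_0$, and Step 3 applies to it. ∎

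**Theorem 2.** Let $l>L>0$, $\tau=L/l$ and $\alpha_*<\alpha<1$. There exist a three-dimensional Hadamard manifold of unbounded curvature, a smooth convex function $f$ with $L$-Lipschitz gradient, a convex Lipschitz function $g$, a point $x_0$, and constants $c_1,c_2>0$ with the following properties. The function $F=f+g$ has a nonempty set $X^*$ of minimizers, and every sequence generated by Algorithm 1 from $x_0$ satisfies

$$c_1k^{-\alpha}\le u_0(x_k)\le c_2k^{-\alpha},\qquad d(x_k,X^*)\ge c_1k^{(1-\alpha)/2}\qquad(k\ge1).\tag{26}$$

**Proof.** Take the problem of Section 3.2 with $T$ fixed and large, and let $x_0$ be admissible. By Lemma 7, the algorithm never stops and all iterates are admissible. Let $(\rho_k,\theta_k)$ be the base coordinates of $x_k$, and let $\varepsilon_k=e^{-\lambda\theta_k}$. By (18) and (9),

$$\theta_{k+1}-\theta_k\asymp\frac{\varepsilon_k}{\rho_k}\asymp e^{-(\lambda+\mu)\theta_k}.$$

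Hence the increments of $e^{(\lambda+\mu)\theta_k}$ lie between two positive constants. Allowing constants to depend on $x_0$ from here on, we get $e^{(\lambda+\mu)\theta_k}\asymp k$ for $k\ge1$.

By Lemma 6 and admissibility,

$$u_0(x_k)=\Gamma(x_k)+\Phi(x_k)\asymp\rho_k\varepsilon_k\asymp e^{-(\lambda-\mu)\theta_k}\asymp k^{-\alpha}.$$

Finally, $\rho$ is 1-Lipschitz on $M$ and $X^*\subset\{\rho\le3\}$. Therefore

$$d(x_k,X^*)\ge\rho_k-3\asymp k^{\mu/(\lambda+\mu)}=k^{(1-\alpha)/2}.\qquad∎$$

The method of [4] accepts any stationary point of the subproblem whose value does not exceed the value at $0$. Under that rule the restriction $\alpha>\alpha_*$ disappears.

**Theorem 3.** Let $l>L>0$ and $0<\alpha<1$. There exist a manifold and a problem of the kind described in Theorem 2, and a sequence $x_{k+1}=\exp_{x_k}v_k$ satisfying (26), such that each $v_k$ is a local minimizer of $\phi_{l,x_k}$ with $\phi_{l,x_k}(v_k)<\phi_{l,x_k}(0)$.

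**Proof.** Start at an admissible point, and at each step choose the local minimizer supplied by Lemma 7. The estimates in the proof of Theorem 2 use only admissibility and (18), so they apply unchanged. ∎

**Remark 3.** Theorems 2 and 3 hold for every $m$, by repeating the objective. They also hold for two conflicting objectives on the four-dimensional manifold $M\times\mathbb R$. Take $f_1=f_2=f$ and $g_{1,2}(x,w)=g(x)+|w\mp1|$, and start with $w=0$. The subproblem gains the separate term $|v_w|+\frac l2v_w^2$, so $w$ remains $0$, and $u_0(x,0)=F(x)$.

**Remark 4.** The sequence in Theorem 2 has no cluster point. Thus the assertion in [1, Theorem 1] that cluster points exist when the values are bounded below needs a further hypothesis, even for convex problems with minimizers. The linear rate in [1, Theorem 3] is unaffected, since it assumes the PL inequality.

## 4. Conclusion

The linear rate under the PL inequality passes from Euclidean space to all Hadamard manifolds, but the convex rate $O(1/k)$ does not. For fixed $l>L$ and globally solved subproblems, let $\alpha(\tau)$ be the supremum of the exponents for which $u_0(x_k)=O(k^{-\alpha})$ holds on every convex problem satisfying the assumption of Remark 2. Theorems 1 and 2 give

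$$1-\frac\tau2\ \le\ \alpha(\tau)\ \le\ \frac{1-\tau/2}{\sqrt{1-\tau/4}}\ <\ 1 .$$

If local minimizers are accepted, Theorem 3 shows that no positive exponent is valid.

We have not determined $\alpha(\tau)$ exactly. The two bounds differ by a factor smaller than $2/\sqrt3$, and this factor tends to $1$ as $\tau\to0$. Our examples also do not decide whether a lower curvature bound alone restores the rate $O(1/k)$.
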